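# Jointly Learned Sample Weights Estimate the Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors intended for a new population or treatment policy are often trained by minimizing a bound on their target risk. Johansson, Kallus, Shalit and Sontag (2018) proposed minimizing one such bound over the hypothesis, the representation and the sample weights at once. We ask what this procedure estimates when outcomes are noisy. For invertible representations and a rich enough hypothesis class, the answer is the conditional *mode*, although the loss is squared error. In general, the minimizers converge to those of a modal regression loss plus a Rényi divergence of order $5/3$, a criterion that involves neither the kernel nor any hyperparameter. For linear models and the Gaussian kernel, we also identify the learned weights and find the estimator's exact rate and limit law. As one consequence, the joint minimizer can get the sign of a treatment effect wrong in an arbitrarily large randomized trial.

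## 1 Introduction

Learning to act from observational data requires predicting outcomes under a *design*, a population together with a treatment policy, other than the one that produced the data. Two standard tools are sample weights, which make the source resemble the target, and representations, which determine in what respects they should be alike. Johansson et al. (2018) combined them in one objective: a weighted empirical loss, a kernel measure of imbalance between designs, and a penalty on the size of the weights.

That work treats the weights in two ways. Its theory minimizes the whole objective over them, and states that the resulting predictor attains the best target risk asymptotically. Its implementation hides the loss from the weights, out of concern that they would favor easy examples and lead to a poor local minimum. This leaves a natural question. *If the weights do see the loss, and the optimization is solved exactly, what is being estimated?*

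A rough calculation suggests an answer. Suppose the weights keep only the points whose residual is smaller than $b$. Such points occur in every region of the input space, so they can still be balanced against the target. Their loss is of order $b^2$ and the weight penalty is of order $(nb)^{-1/2}$. The best choice is $b\asymp n^{-1/5}$, and the best predictor is one that passes very close to many observations. This describes an estimator of the mode. In this work we make the calculation exact, including the role of design shift and of the learned representation.

**Main contributions.** We find the limit of the joint objective for nonparametric hypotheses and learned representations, invertible or not, under any universal kernel (Theorem 1). For linear models and the Gaussian kernel, we show that the weights form an Epanechnikov window in the residuals, and that no polynomially large imbalance penalty prevents this (Theorem 2). When the mode is linear, the error is of order $n^{-1/5}$, with an explicit limit law, and the objective's hypothesis regularizer slows it to $n^{-1/10}$ (Theorem 3). In particular, the consistency statement of Johansson et al. (2018) fails for unrestricted weights.

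## 2 Joint learning under design shift

Contexts $x$ lie in a compact set $\mathcal X\subset\mathbb R^d$ and treatments $t$ in a finite set $\mathcal T$. Write $s=(x,t)$. We observe $n$ i.i.d. pairs $(s_i,y_i)$ from a source design $p_\mu$, and $m$ i.i.d. unlabeled points from a target design $p_\pi$. The two samples need not be independent of each other. The average over the target sample is denoted $\hat{\mathbb E}_\pi$. Under both designs, $Y$ given $S=s$ has density $q(y\mid s)$. The goal is a small target risk $R_\pi(f)=\mathbb E_\pi(Y-f(S))^2$.

**Assumption 1 (Noise and overlap).** The density $q$ is positive and jointly continuous. The ratio $r=dp_\pi/dp_\mu$ exists, $\mathbb E_\mu r^2<\infty$, and $n=O(m)$.

### 2.1 The joint objective

A model is a pair $\theta=(f,\Phi)$, where $\Phi:\mathcal X\to\mathcal Z$ is a representation into a compact Euclidean set and $f(x,t)=h(\Phi(x),t)$. For a function $g$ on $\mathcal Z\times\mathcal T$, write $g\circ\Phi(s)=g(\Phi(x),t)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$ on $\mathcal Z\times\mathcal T$. The imbalance left by weights $w$ is

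$$
\mathrm{IPM}(\Phi,w)=\sup_{\|g\|_{\mathcal H}\le1}\Big\{\hat{\mathbb E}_\pi[g\circ\Phi]-\frac1n\sum_{i=1}^n w_i\,g\circ\Phi(s_i)\Big\}.
$$

With residuals $e_i=y_i-f(s_i)$ and a continuous regularizer $\mathcal R$, the objective of Johansson et al. (2018) is

$$
\mathcal L(\theta,w)=\frac1n\sum_{i=1}^n w_ie_i^2+\alpha\,\mathrm{IPM}(\Phi,w)+\lambda_w\frac{\|w\|_2}{n}+\frac{\lambda_h}{\sqrt n}\mathcal R(\theta). \tag{1}
$$

We minimize it over $\theta\in\Theta$ and $w\in W_n=\{w\ge0:\sum_iw_i=n\}$. When contexts have no atoms, a re-weighting function $w(x,t)$ can take any positive values on the sample. Optimizing over such functions therefore amounts to having one free weight per observation.

### 2.2 Models and kernels

**Assumption 2 (Model class).** The set $\Theta$ consists of pairs of continuous functions and is compact in the uniform norm. Its set $\mathcal F$ of predictors has uniform-norm covering numbers satisfying $\log N(\epsilon,\mathcal F)=o(\epsilon^{-4})$. The kernel is continuous and universal, meaning that $\mathcal H$ is dense in $C(\mathcal Z\times\mathcal T)$.

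This covers neural networks with a fixed architecture and bounded parameters, and Hölder balls of smoothness greater than $d/4$. Representations need not be invertible.

## 3 Related work

The closest work is Johansson et al. (2018) and its journal successor (Johansson et al., 2022, Section 6.1). Theorem 2 of the former asserts an excess risk of $O_p(n^{-3/8}+m^{-1/2})$ for large enough $\alpha$ and $\lambda_w$. This rests on a generalization bound for a fixed re-weighting, whereas the minimizing weights depend on the outcomes. Awasthi et al. (2023) point out that fixed-weight bounds cannot be used to choose weights, and give uniform bounds with an extra $\ell_1$ penalty. Zhang et al. (2020) analyze a different joint objective over a weight class of bounded complexity. These works give upper bounds and do not identify the limit of (1).

Kernel balancing (Gretton et al., 2009; Kallus, 2020) has no loss term in its objective for the weights. We borrow two ideas from the weighting literature: convex duality (e.g., Wang and Zubizarreta, 2020) and linear calibration (Deville and Särndal, 1992). Johansson et al. (2019) study the information lost by non-invertible representations.

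It is well known that minimizing a loss over penalized weights produces a robust, non-convex loss (Black and Rangarajan, 1996). The idea underlies self-paced learning (Kumar et al., 2010; Meng et al., 2015) and optimistic re-weighting (Dewaskar et al., 2023), where robustness is the aim. In (1) the effective threshold shrinks with $n$, and the imbalance term couples the weights across contexts.

Modal regression goes back at least to Lee (1989). Kernel methods maximize an estimate of the residual density at zero, with a bandwidth chosen by the user (Kemp and Santos Silva, 2012; Yao and Li, 2014; Feng et al., 2020; Yamasaki and Tanaka, 2020). That density is one of the two terms in our limit. To our knowledge, the second term and the connection between (1) and the mode are new.

## 4 The limit of the joint objective

We first eliminate the weights exactly, and then pass to the limit. All proofs are in the Appendix.

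**Eliminating the weights.** Define

$$
b=\Big(\frac{\lambda_w^2}{n}\Big)^{1/5},\qquad T_n(\theta)=\frac1{b^2}\Big(\min_{w\in W_n}\mathcal L(\theta,w)-\frac{\lambda_h}{\sqrt n}\mathcal R(\theta)\Big),
$$

and, for a function $a$ of $s$,

$$
\Psi_n(a,f)=\frac1{nb}\sum_{i=1}^n\Big(a(s_i)-\frac{e_i^2}{b^2}\Big)_+^2 .
$$

**Lemma 1.** *For every $\theta$ and $\alpha,\lambda_w>0$,*

$$
T_n(\theta)=\max\Big\{\hat{\mathbb E}_\pi a:\ a=c+g\circ\Phi,\ c\in\mathbb R,\ \|g\|_{\mathcal H}\le\frac{\alpha}{b^2},\ \Psi_n(a,f)\le1\Big\}. \tag{2}
$$

*Any maximizer $\hat a$ has $\Psi_n(\hat a,f)=1$, and the optimal weights satisfy $\hat w_i\propto(\hat a(s_i)-e_i^2/b^2)_+$.*

Thus $b\sqrt{\hat a(s)}$ acts as a local bandwidth. The imbalance penalty only limits how rough this bandwidth function can be, and that limit disappears as $b\to0$.

**The limiting criterion.** Two conditional averages in representation space determine the limit.

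**Definition 1.** For $\theta=(f,\Phi)$, let $Z=(\Phi(X),T)$ and

$$
\bar r=\mathbb E_\mu[r(S)\mid Z],\qquad \bar q=\mathbb E_\mu[q(f(S)\mid S)\mid Z],\qquad J(\theta)=\mathbb E_\mu\big[\bar r^{5/3}\,\bar q^{-2/3}\big].
$$

Further, let

$$
\gamma_\theta=\Big(\frac{15}{16J(\theta)}\Big)^{1/5},\qquad a_\theta=\gamma_\theta^2\Big(\frac{\bar r}{\bar q}\Big)^{2/3},\qquad V(\theta)=\Big(\frac{15}{16}\Big)^{2/5}J(\theta)^{3/5}.
$$

**Theorem 1.** *Suppose Assumptions 1–2 hold. Let $\alpha$ and $\lambda_w$ be bounded away from zero, with $\alpha=O(\lambda_w)$, $\lambda_w=o(\sqrt n)$ and $\lambda_h=O(1)$. Then:*

*(a) $T_n(\theta)\to V(\theta)$ in probability for every $\theta\in\Theta$.*

*(b) $J$ attains its minimum on $\Theta$. If $(\hat\theta,\hat w)$ minimizes (1) up to $o_p(b^2)$, the uniform distance from $\hat\theta$ to $\arg\min_\Theta J$ tends to zero in probability.*

*Both statements remain true without the constraint $\sum_iw_i=n$.*

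The theorem covers all fixed positive $\alpha$ and $\lambda_w$. For these, the minimum of (1) is of order $n^{-2/5}$, however large the noise variance is.

To interpret $J$, let $q_f=\mathbb E_\mu\, q(f(S)\mid S)$ be the source density of the residual at zero. Let $p_{\mu,\Phi}$ and $p_{\pi,\Phi}$ be the laws of $Z$ under the two designs. Then $p^f_{\mu,\Phi}=(\bar q/q_f)\,p_{\mu,\Phi}$ is the source law of $Z$ given a zero residual. Writing $D_{5/3}$ for the Rényi divergence of order $5/3$, substitution gives

$$
\tfrac32\log J(\theta)=-\log q_f+D_{5/3}\big(p_{\pi,\Phi}\,\big\|\,p^f_{\mu,\Phi}\big). \tag{3}
$$

Like (1), this is a fit term plus an imbalance term. However, squared error has become the modal regression loss, and the kernel distance has become a Rényi divergence. The coefficient between the two terms is one, whatever the value of $\alpha$.

**Invertible representations.** If $\Phi$ is injective, conditioning on $Z$ is the same as conditioning on $S$, and

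$$
J(\theta)=\mathbb E_\pi\Big[\Big(\frac{r(S)}{q(f(S)\mid S)}\Big)^{2/3}\Big]. \tag{4}
$$

The integrand is smallest where $q(\cdot\mid S)$ is largest, which gives the following.

**Corollary 1.** *In Theorem 1, suppose every representation is injective, each $q(\cdot\mid s)$ has a unique maximizer $f_{\rm mode}(s)$, and $f_{\rm mode}\in\mathcal F$. Then $\hat f\to f_{\rm mode}$ in probability, uniformly on the support of $p_\pi$.*

No moment condition on $Y$ is needed.

## 5 Learned weights and rates of convergence

One might hope to recover the mean by letting $\alpha$ grow quickly, or expect that nothing is lost when the mean and mode agree. We examine both possibilities for linear predictors, the identity representation and a Gaussian kernel. Johansson et al. (2018) use these choices in their domain adaptation experiment.

**Assumption 3 (Smooth linear setting).** There is one treatment, $\mathcal X=[-1,1]^d$, $\Phi(x)=x$, and $k(x,x')=e^{-|x-x'|^2/2}$. The design $p_\mu$ has a Lebesgue density bounded away from zero, and $r,q$ are positive and $C^\infty$. Predictors are $f_\beta=\beta^\top\psi$, where $\beta$ lies in a compact set $B$ and $\psi$ has linearly independent $C^\infty$ coordinates. The regularizer $\mathcal R(\beta)$ is $C^1$. The values $\lambda_w>0$ and $\lambda_h\ge0$ are fixed. The value $\alpha$ may depend on the data, subject to $C_1^{-1}\le\alpha\le n^{C_1}$ for a constant $C_1>0$.

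We now index models by $\beta$, and let $(\hat\beta,\hat w)$ be an exact minimizer of (1).

**Theorem 2.** *Under Assumptions 1 and 3, the distance from $\hat\beta$ to $\arg\min_BJ$ tends to zero in probability. Moreover,*

$$
\hat w_i\propto\Big(\hat a(x_i)-\frac{(y_i-f_{\hat\beta}(x_i))^2}{b^2}\Big)_+,\qquad\text{where}\quad\|\hat a-a_{\hat\beta}\|_\infty\to_p0 .
$$

*With probability tending to one, the number of nonzero weights lies between two positive constant multiples of $n^{4/5}$.*

So the objective discards almost the whole sample. It keeps an Epanechnikov window around the fitted surface, with width proportional to $n^{-1/5}(r/q)^{1/3}$.

For the next result, suppose that for some $\beta_0$ interior to $B$ and every $x$, the value $f_{\beta_0}(x)$ is the unique maximizer of $q(\cdot\mid x)$. Let $q_0(x)$ and $q_0''(x)$ be the density and its second derivative there, and suppose $q_0''<0$. Put $\kappa(a,v)=(a-v^2)_+^2$ and

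$$
a_0=a_{\beta_0},\qquad \rho=\tfrac83\gamma_{\beta_0}^3,\qquad \Gamma=-\tfrac{16}{15}\,\mathbb E_\mu\big[a_0^{5/2}q_0''\,\psi\psi^\top\big]\succ0 .
$$

Let $G$ be the continuous centered Gaussian process with covariance

$$
\mathbb E\,G(u)G(u')=\mathbb E_\mu\Big[q_0\int\kappa(a_0,v-u^\top\psi)\,\kappa(a_0,v-u'^\top\psi)\,dv\Big]. \tag{5}
$$

**Theorem 3.** *Under Assumptions 1 and 3 and the preceding conditions on the mode:*

*(a) If $\lambda_h>0$, then*
$$
b^{-1/2}(\hat\beta-\beta_0)\to_p-\frac{\rho\lambda_h}{\lambda_w}\,\Gamma^{-1}\nabla\mathcal R(\beta_0).
$$

*(b) If $\lambda_h=0$, then*
$$
b^{-1}(\hat\beta-\beta_0)\to_d\arg\min_u\Big\{\tfrac12u^\top\Gamma u-\frac{G(u)}{\lambda_w}\Big\}.
$$
*The minimizer is almost surely unique, and is nonzero with positive probability.*

Neither limit involves $\alpha$. The theorem applies to a well-specified linear model with Gaussian noise, where mean and mode coincide. There the excess target risk is of order $n^{-2/5}$ without regularization. With a ridge penalty and $\beta_0\ne0$, it is of order $n^{-1/5}$. Unweighted least squares with the same penalty has excess risk $O_p(1/n)$.

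## 6 Examples

Each example holds for all fixed $\alpha,\lambda_w>0$ and $\lambda_h\ge0$.

### 6.1 A randomized trial

Let $X$ be uniform on $[0,1]$, let $T$ be an independent fair coin, and let $p_\pi=p_\mu$. Independently of $(X,T)$, let $Y(0)$ be standard normal and $Y(1)+\frac14$ standard Gumbel. The Gumbel law has mode $0$ and mean $\gamma_E\approx0.577$. Take $\Phi(x)=x$, $f(x,t)=\beta_t\in[-1,1]$, and

$$
k\big((x,t),(x',t')\big)=\mathbb 1\{t=t'\}\big(1+e^{-(x-x')^2/2}\big).
$$

The treatment effect is $\gamma_E-\frac14>0$. By Corollary 1, its estimate $\hat\beta_1-\hat\beta_0$ converges to $-\frac14$, and the excess risk converges to $\gamma_E^2/2$.

Here the model is well specified, the representation is invertible and overlap is perfect. The conditional losses depend only on $t$, so they lie in a bounded subset of $\mathcal H$. The excess-risk assertion in Theorem 2 of Johansson et al. (2018) is therefore false for unrestricted re-weightings. The first assertion of that theorem, an upper bound on the minimum value of the objective, is unaffected.

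### 6.2 Misspecification with Gaussian noise

If $Y=f_{\rm mean}(S)+\mathcal N(0,\sigma^2)$, then (4) is proportional to

$$
\mathbb E_\pi\Big[r^{2/3}\exp\Big(\frac{(f-f_{\rm mean})^2}{3\sigma^2}\Big)\Big].
$$

The extra factor $r^{2/3}$ overcorrects the shift. For instance, let $p_\pi$ be uniform on $[-1,1]$, let $r$ be strictly increasing, and fit constants in $[-1,1]$ to $f_{\rm mean}(x)=x$. The best constant for the target is $0$, and unweighted regression converges to $\mathbb E_\mu X<0$. The criterion above is strictly convex with a negative derivative at $0$, so the joint minimizer converges to a positive value.

### 6.3 Collapse of the representation

The function $(r,q)\mapsto r^{5/3}q^{-2/3}$ is convex. By Jensen's inequality, coarsening the representation while keeping $f$ fixed never increases $J$. This gain can outweigh an arbitrarily large loss of accuracy.

Let $\mathcal X$ consist of two disjoint intervals, with source masses $(\frac45,\frac15)$ and target masses $(\frac12,\frac12)$, spread uniformly. Let the conditional means be $0$ and $M$, with standard normal noise. Let $\Theta$ contain two models: the true regression function with the identity representation, and the zero predictor with a constant representation. Up to a common factor,

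$$
J(\text{true})=2^{-5/3}\big(5^{2/3}+(5/4)^{2/3}\big)>1.28,\qquad J(\text{zero})\le(5/4)^{2/3}<1.17 .
$$

For every $M$, the zero predictor is selected with probability tending to one. Its excess risk is $M^2/2$.

## 7 Discussion

Minimizing the weighted-representation objective exactly gives a well-defined estimator, governed by (3) rather than by the target risk. Keeping the loss out of the weight update, which Johansson et al. (2018) adopted as a heuristic, thus avoids a bias of the global minimizer itself. Our results do not apply to their alternating algorithm or call its experiments into question.

We have assumed continuous outcomes and free sample weights, and Theorems 2–3 hold the representation fixed. The weights constructed in our proof use only $O_p(nb)$ observations, so a weight network would not need to memorize the whole sample to produce them. Finding the smallest capacity at which the modal limit appears remains open.

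# Appendix

## A Proofs

### A.1 Definitions

We write "w.h.p." for "with probability tending to one", using outer probability where needed. The constant $C$ does not depend on $n$ and may change between lines. The hyperparameter conditions imply

$$
b\to0,\qquad nb=\lambda_w^2b^{-4}\to\infty,\qquad \lambda_w/b^2=\sqrt{nb},\qquad n^{-1/2}=o(b^2).
$$

On compact sets, $q$ is uniformly continuous and bounded away from zero and infinity.

Recall $\kappa(a,v)=(a-v^2)_+^2$, so that $\int\kappa(a,v)\,dv=\frac{16}{15}a_+^{5/2}$. For deterministic $a$ and $f$, the expectation of $\Psi_n(a,f)$ is

$$
\Psi_b(a,f):=\mathbb E_\mu\int\kappa(a(S),v)\,q(f(S)+bv\mid S)\,dv .
$$

As $b\to0$, it converges to

$$
\Psi(a,f):=\tfrac{16}{15}\,\mathbb E_\mu\big[q(f(S)\mid S)\,a_+^{5/2}\big],
$$

uniformly over $f\in\mathcal F$ and uniformly bounded $a$.

### A.2 Duality

**Lemma 1 (Restated).** *Identity (2) holds, the constraint on $\Psi_n$ is active, and $\hat w_i\propto(\hat a(s_i)-e_i^2/b^2)_+$.*

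*Proof.* By the definition of the IPM,

$$
T_n(\theta)=\min_{w\in W_n}\ \max_{\|g\|_{\mathcal H}\le\alpha/b^2}\Big\{\hat{\mathbb E}_\pi a+\frac1n\Big(\sqrt{nb}\,\|w\|_2-\sum_iw_iu_i\Big)\Big\}, \tag{6}
$$

where $a=g\circ\Phi$ and $u_i=a(s_i)-e_i^2/b^2$. The expression in braces is continuous and convex in $w$, on a compact convex set. It is weakly continuous and affine in $g$, on a weakly compact ball. By the minimax theorem the order of optimization can be exchanged, and optimal pairs are saddle points.

Since $\sum_iw_i=n$, adding a constant $c$ to $a$ leaves the expression unchanged. For each $g$, exactly one $c$ gives $\Psi_n(a,f)=1$, and it is the largest $c$ feasible in (2). For this $c$ we have $\|u_+\|_2=\sqrt{nb}$. Cauchy–Schwarz then gives $\sum_iw_iu_i\le\sqrt{nb}\|w\|_2$, with equality exactly when $w\propto u_+$. The minimum over $w$ is therefore $\hat{\mathbb E}_\pi a$, and all three claims follow. ∎

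The same Cauchy–Schwarz step with $c=0$ shows that

$$
\|g\|_{\mathcal H}\le\alpha/b^2\ \text{ and }\ \Psi_n(g\circ\Phi,f)\le1\quad\Longrightarrow\quad T_n(\theta)\ge\hat{\mathbb E}_\pi[g\circ\Phi], \tag{7}
$$

even if the weights are not normalized.

**Lemma 2.** *We have $V(\theta)=\sup\{\mathbb E_\pi[g\circ\Phi]:g\in\mathcal H,\ \Psi(g\circ\Phi,f)<1\}$, and $V$ is lower semicontinuous.*

*Proof.* If $a$ is a function of $Z$, Hölder's inequality gives

$$
\mathbb E_\pi a=\mathbb E_\mu[\bar ra]\le J(\theta)^{3/5}\big(\mathbb E_\mu[\bar q\,a_+^{5/2}]\big)^{2/5}=V(\theta)\,\Psi(a,f)^{2/5}.
$$

Direct calculation gives $\Psi(a_\theta,f)=1$ and $\mathbb E_\pi a_\theta=\gamma_\theta^2J(\theta)=V(\theta)$. Both functionals are continuous on $L^{5/2}(p_{\mu,\Phi})$, in which $\mathcal H$ is dense by universality. Approximating $(1-\epsilon)a_\theta$ proves the formula. For fixed $g$, both functionals are continuous in $\theta$. Since the constraint is strict, lower semicontinuity follows. ∎

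### A.3 The limiting criterion

**Theorem 1 (Restated).** *Under the stated conditions, $T_n(\theta)\to_pV(\theta)$, and minimizers of (1) up to $o_p(b^2)$ approach $\arg\min J$.*

*Proof.* **Step 1: a uniform law.** We claim that for each fixed bounded $a$,

$$
\sup_{f\in\mathcal F}|\Psi_n(a,f)-\Psi(a,f)|\to_p0. \tag{8}
$$

Fix $\delta\in(0,1)$ and a $\delta b$-net $\{f_j\}$ of $\mathcal F$. If $\|f-f_j\|_\infty\le\delta b$, then

$$
|\Psi_n(a,f)-\Psi_n(a,f_j)|\le C\delta N_j,\qquad N_j=\frac1{nb}\#\{i:|y_i-f_j(s_i)|\le Cb\}.
$$

Both $N_j$ and $\Psi_n(a,f_j)$ are averages of i.i.d. variables in $[0,C/b]$ with bounded mean. By Bernstein's inequality, each deviates from its mean by more than $\delta$ with probability at most $2e^{-\delta^2nb/C}$. The net has log-cardinality $o(b^{-4})=o(nb)$. A union bound, the convergence $\Psi_b\to\Psi$, and then $\delta\to0$ give (8).

**Step 2: a locally uniform lower bound.** Fix $\theta_0=(f_0,\Phi_0)$ and $\epsilon>0$. By Lemma 2, choose $g\in\mathcal H$ with

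$$
\Psi(g\circ\Phi_0,f_0)<1,\qquad \mathbb E_\pi[g\circ\Phi_0]>V(\theta_0)-\epsilon .
$$

By continuity, there are $\delta\in(0,\epsilon)$ and a neighborhood $U$ of $\theta_0$ such that

$$
\sup_{\theta\in U}\Psi(g\circ\Phi_0+\delta,f)<1,\qquad\sup_{\theta\in U}\|g\circ\Phi-g\circ\Phi_0\|_\infty\le\delta .
$$

Since $\Psi_n$ is nondecreasing in $a$, (8) shows that w.h.p. $\Psi_n(g\circ\Phi,f)\le1$ throughout $U$. Also $\|g\|_{\mathcal H}\le\alpha/b^2$ for large $n$. By (7) and the law of large numbers,

$$
\inf_UT_n\ge V(\theta_0)-3\epsilon\qquad\text{w.h.p.} \tag{9}
$$

**Step 3: weights with the right loss and norm.** Fix $\theta$, and let $z_i=(\Phi(x_i),t_i)$. For $N\ge1$, let $\eta(z)$ be $\sqrt{a_\theta}$ clipped to $[1/N,N]$. Let $K(v)=\frac34(1-v^2)_+$, for which $\int K=1$, $\int v^2K=\frac15$ and $\int K^2=\frac35$. Define

$$
K_i=\frac1{b\eta(z_i)}K\Big(\frac{e_i}{b\eta(z_i)}\Big),\qquad\tilde w_i=\frac{\bar r(z_i)K_i}{\mathbb E[K_i\mid z_i]} .
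$$

Uniform continuity of $q$ gives $\mathbb E[K_i\mid z_i]\to\bar q(z_i)$ uniformly. In the same way, with uniform $o(1)$ terms,

$$
\mathbb E[\tilde w_i\mid z_i]=\bar r,\quad\ \mathbb E\Big[\frac{\tilde w_ie_i^2}{b^2}\Bigm|z_i\Big]=(1+o(1))\frac{\bar r\eta^2}5,\quad\ b\,\mathbb E[\tilde w_i^2\mid z_i]=(1+o(1))\frac{3\bar r^2}{5\bar q\eta}. \tag{10}
$$

The average $n^{-1}\sum_i\tilde w_ie_i^2/b^2$ has variance $O(1/(nb))$. So does the part of $(b/n)\sum_i\tilde w_i^2$ coming from points with $\bar r\le L$, for fixed $L$. The remaining part has mean at most $C\,\mathbb E_\mu[\bar r^2\mathbb 1\{\bar r>L\}]$, which vanishes as $L\to\infty$. Hence

$$
\frac1{b^2}\Big(\frac1n\sum_i\tilde w_ie_i^2+\lambda_w\frac{\|\tilde w\|_2}n\Big)\to_pV_N:=\frac{\mathbb E_\mu[\bar r\eta^2]}5+\Big(\frac35\,\mathbb E_\mu\frac{\bar r^2}{\bar q\eta}\Big)^{1/2}. \tag{11}
$$

Both integrands are bounded by $C(1+\bar r^2)$, uniformly in $N$. Dominated convergence and $\gamma_\theta^5J=\frac{15}{16}$ give

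$$
\lim_{N\to\infty}V_N=\frac{\gamma_\theta^2J}5+\Big(\frac{3J}{5\gamma_\theta}\Big)^{1/2}=\frac15V(\theta)+\frac45V(\theta)=V(\theta).
$$

**Step 4: removing the imbalance.** The imbalance of $\tilde w$ can contribute at the same order as (11). We remove it by a small multiplicative correction.

Let $\xi(z)=k(z,\cdot)-\mathbb E_\pi k(Z,\cdot)$. Let $(\sigma_j,\chi_j)$ be the eigenpairs of the covariance operator $\mathbb E_\pi[\xi\otimes\xi]$ with $\sigma_j>0$. Put

$$
\phi_0=1,\qquad\phi_j=\frac{\langle\xi,\chi_j\rangle}{\sqrt{\sigma_j}},\qquad\xi_M=\xi-\sum_{j=1}^M\langle\xi,\chi_j\rangle\chi_j ,
$$

using all the eigenpairs if there are finitely many. The functions $\phi=(\phi_0,\dots,\phi_M)^\top$ are bounded and orthonormal under $p_\pi$, and $\mathbb E_\pi[\phi_j\xi_M]=0$ for $0\le j\le M$. The norms $\|\xi_M\|_{\mathcal H}$ are uniformly bounded and tend to zero $p_\pi$-almost everywhere. Therefore

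$$
\epsilon_M:=\mathbb E_\mu\big[\bar r^2\|\xi_M\|_{\mathcal H}^2\big]\to0\qquad(M\to\infty).
$$

For fixed $M$, set

$$
\omega=\Big(\frac1n\sum_i\tilde w_i\phi(z_i)\phi(z_i)^\top\Big)^{-1}\Big(\mathbb E_\pi\phi-\frac1n\sum_i\tilde w_i\phi(z_i)\Big),\qquad w_i=\tilde w_i\big(1+\omega^\top\phi(z_i)\big).
$$

By (10), the matrix tends in probability to the identity and $\omega=O_p((nb)^{-1/2})$. Thus $w_i=\tilde w_i(1+o_p(1))$ uniformly in $i$, so $w\ge0$ w.h.p. and (11) also holds for $w$. By construction, $n^{-1}\sum_iw_i\phi(z_i)=(1,0,\dots,0)^\top$. In particular $w\in W_n$ w.h.p., and

$$
\frac1n\sum_iw_i\xi(z_i)=A_0+\sum_{j=0}^M\omega_jA_j,\qquad A_j=\frac1n\sum_i\tilde w_i\phi_j(z_i)\xi_M(z_i).
$$

Each $A_j$ has mean zero. By (10), $\|A_j\|_{\mathcal H}=O_p((nb)^{-1/2})$ and $nb\,\mathbb E\|A_0\|_{\mathcal H}^2\le C_N\epsilon_M$, where $C_N$ does not depend on $M$.

The target sample's kernel mean is within $O_p(m^{-1/2})$ of its expectation. Since $\alpha/b^2=O(\sqrt{nb})$ and $nb/m\to0$,

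$$
T_n(\theta)\le V_N+C\sqrt{nb}\,\|A_0\|_{\mathcal H}+o_p(1).
$$

Apply Markov's inequality, and let $n$, then $M$, then $N$ tend to infinity. This gives $T_n(\theta)\le V(\theta)+o_p(1)$, which together with (9) proves (a).

**Step 5: minimizers.** By Lemma 2 and compactness, $V$ attains its minimum at some $\theta^*$. Let $\Theta_\delta$ be the compact set of models at distance at least $\delta$ from $\arg\min V=\arg\min J$. If it is nonempty, then $\min_{\Theta_\delta}V>V(\theta^*)$. Covering it by finitely many neighborhoods from (9), and using (a) at $\theta^*$, shows that $\inf_{\Theta_\delta}T_n-T_n(\theta^*)$ exceeds a positive constant w.h.p. The regularizer is uniformly $o(b^2)$, so $\hat\theta\notin\Theta_\delta$ w.h.p. This proves (b).

The lower bound used only (7), and the upper bound used normalized weights. Both therefore hold with or without the normalization constraint. ∎

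### A.4 The learned weights

Call a deterministic sequence *negligible* if it is $o((\log n)^{-j})$ for every $j$. We write $\varepsilon_n$ for a negligible sequence and $\ell_n$ for a fixed power of $\log n$. Both may change between lines. Note that $b$, $\ell_n\varepsilon_n$ and $\sqrt{\varepsilon_n}$ are negligible. Let $\hat a_\beta$ be any maximizer in (2).

**Theorem 2 (Restated, in stronger form).** *Under Assumptions 1 and 3, w.h.p.,*

$$
\sup_{\beta\in B}\|\hat a_\beta-a_\beta\|_\infty\le\varepsilon_n,\qquad\sup_{\beta\in B}|T_n(\beta)-V(\beta)|\le\varepsilon_n, \tag{12}
$$

*and the conclusions of Theorem 2 follow.*

*Proof.* **Step 1: approximation by polynomials.** Let $\mathcal P$ be the polynomials of degree at most $D=\lceil\log n\rceil$. We need three facts.

(i) For large $n$, every $g$ with $\|g\|_{\mathcal H}\le n^{C_1}/b^2$ is uniformly within $n^{-2}$ of $\mathcal P$. Indeed, the reproducing property bounds its $j$th derivative in any unit direction by $\|g\|_{\mathcal H}\sqrt{(2j-1)!!}\le\|g\|_{\mathcal H}\sqrt{2^jj!}$. Its Taylor remainder on the cube is thus at most $\|g\|_{\mathcal H}(2d)^{j/2}/\sqrt{j!}$ with $j=D+1$. This decays faster than any power of $n$.

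(ii) There are $g_\beta\in\mathcal H$ with $\|g_\beta\|_{\mathcal H}=n^{o(1)}$ and $\|g_\beta-a_\beta\|_\infty\le\varepsilon_n$, uniformly in $\beta$. To see this, note that the functions $a_\beta e^{|x|^2/2}$ have derivatives of each order bounded uniformly in $\beta$. By Jackson's theorem, polynomials $P_\beta$ of degree $D'=\lfloor\sqrt{\log n}\rfloor$ approximate them with error $O(D'^{-j})$ for every $j$. These polynomials are bounded on the cube, so their coefficients are at most $C^{D'}$. The functions $x^\nu e^{-|x|^2/2}/\sqrt{\nu!}$ are orthonormal in $\mathcal H$. Hence $g_\beta=P_\beta e^{-|x|^2/2}$ has norm at most $C^{D'}\sqrt{D'!}=n^{o(1)}$.

(iii) Every $P\in\mathcal P$ satisfies $\|P\|_\infty\le CD^d\|P\|_{L^2(p_\mu)}$. This follows by expanding in tensor Legendre polynomials, applying Cauchy–Schwarz, and using the lower bound on the source density.

**Step 2: concentration.** Let $C_0=3+\sup_\beta\|a_\beta\|_\infty$. Let $\mathcal A$ be the continuous functions bounded by $C_0$ that are uniformly within $n^{-2}$ of $\mathcal P$. When proving Theorem 3, replace $\mathcal P$ in this definition by the span of $\mathcal P$ and $a_0$. Put $\nu_n=\Psi_n-\Psi_b$. W.h.p., for all $a,a'\in\mathcal A$ and $\beta\in B$,

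$$
\begin{gathered}
|\nu_n(a,\beta)|\le\ell_nb^2,\qquad|\hat{\mathbb E}_\pi a-\mathbb E_\pi a|\le\ell_n/\sqrt n,\\
|\nu_n(a,\beta)-\nu_n(a',\beta)|\le\ell_n\big(b^2\|a-a'\|_\infty+1/n\big).
\end{gathered} \tag{13}
$$

To prove this, note that $\dim\mathcal P\le(D+1)^d$, so $\mathcal A\times B$ has an $O(n^{-2})$-net of log-cardinality at most $\ell_n$. The difference $\Psi_n(a,\beta)-\Psi_n(a',\beta)$ averages variables bounded by $C\|a-a'\|_\infty/b$, with second moment at most $C\|a-a'\|_\infty^2/b$. Since $(nb)^{-1/2}=b^2/\lambda_w$, Bernstein's inequality gives the last bound in (13) on the net. The summands are $C/b^2$-Lipschitz in $(a,\beta)$, so leaving the net costs $o(1/n)$. Taking $a'=0$ gives the first bound. Hoeffding's inequality on the same net gives the second.

Smoothness of $q$ gives $|\Psi_b-\Psi|\le Cb$. On the event (13), therefore, $|\Psi_n-\Psi|\le\varepsilon_n$ throughout $\mathcal A\times B$. We work on this event, which does not involve $\alpha$.

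**Step 3: localization.** The functions $a_\beta$ are uniformly bounded away from zero, so $\Psi(a_\beta-\delta,\beta)\le1-\delta/C$ for small $\delta>0$. By (ii), subtracting a suitable negligible constant from $g_\beta$ gives a function $\tilde g_\beta\in\mathcal A$ that is feasible in (2) and within $\varepsilon_n$ of $a_\beta$.

On $[-C_0,C_0]$, the function $u_+^{5/2}$ exceeds its tangent at $u_0$ by at least $(u-u_0)^2/C$, uniformly for $u_0$ in a compact subset of $(0,C_0]$. Also $\frac83q(f_\beta(x)\mid x)\,a_\beta^{3/2}=\frac83\gamma_\beta^3r$. Hence, for $a\in\mathcal A$,

$$
\Psi(a,\beta)\ge1+\tfrac83\gamma_\beta^3\,\mathbb E_\pi[a-a_\beta]+\tfrac1C\|a-a_\beta\|_{L^2(p_\mu)}^2 . \tag{14}
$$

Consider

$$
a=\tilde g_\beta+\frac{\hat a_\beta-\tilde g_\beta}{\max\{1,\|\hat a_\beta-\tilde g_\beta\|_\infty\}} .
$$

By convexity, $a$ is feasible in (2) and $\hat{\mathbb E}_\pi a\ge\hat{\mathbb E}_\pi\tilde g_\beta$. It is bounded by $C_0$, so $a\in\mathcal A$ by (i). Step 2 now gives $\Psi(a,\beta)\le1+\varepsilon_n$ and $\mathbb E_\pi[a-a_\beta]\ge-\varepsilon_n$.

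By (14), $\|a-\tilde g_\beta\|_{L^2(p_\mu)}\le\varepsilon_n$. By (i) and (iii), $\|a-\tilde g_\beta\|_\infty\le\varepsilon_n<1$. This forces $a=\hat a_\beta$ and proves the first part of (12). The second follows from $T_n(\beta)=\hat{\mathbb E}_\pi\hat a_\beta$ and $V(\beta)=\mathbb E_\pi a_\beta$.

**Step 4: consequences.** Since $V$ is continuous and the regularizer is $o(b^2)$, (12) implies that $\hat\beta$ approaches $\arg\min J$. Lemma 1 gives the form of the weights. At least $nb/C_0^2$ of them are nonzero, because $\Psi_n(\hat a_{\hat\beta},\hat\beta)=1$. At most $Cnb$ are nonzero w.h.p., by the bound on the counts $N_j$ in the proof of (8). ∎

### A.5 Asymptotic distribution

**Theorem 3 (Restated).** *Under the stated conditions, $\hat\beta-\beta_0$ has the limit (a) on the scale $\sqrt b$ if $\lambda_h>0$, and the limit (b) on the scale $b$ if $\lambda_h=0$.*

*Proof.* Write $\Delta=\beta-\beta_0$. The mode is unique and nondegenerate, and $\mathbb E_\mu[\psi\psi^\top]\succ0$. By compactness and (4), $V(\beta)-V(\beta_0)\ge|\Delta|^2/C$ on $B$. So (12) places $\hat\beta$, w.h.p., in a ball of negligible radius around $\beta_0$. We take this radius to be at least $b^{1/4}$, and work in the ball on the event (13). There, $\|\hat a_\beta-a_0\|_\infty\le\varepsilon_n$.

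**Step 1: a local expansion.** Define

$$
Q_n(\Delta)=\tfrac12\Delta^\top\Gamma\Delta-\nu_n(a_0,\beta)+\nu_n(a_0,\beta_0),
$$

so that $|Q_n(\Delta)|\le\ell_n(|\Delta|^2+b^2)$. We claim that, uniformly in the ball,

$$
\rho\big(T_n(\beta)-T_n(\beta_0)\big)=Q_n(\Delta)+O\big(\varepsilon_n(|\Delta|^2+b^2)\big). \tag{15}
$$

Let $a\in\mathcal A$ be negligibly far from $a_0$, and let the constant $c$ be negligibly small. The derivative of $\Psi_b(a+c,\beta)$ in $c$ is $\frac83\mathbb E_\mu[q_0a_0^{3/2}]+O(\varepsilon_n)=\rho+O(\varepsilon_n)$. By (13),

$$
\Psi_n(a+c,\beta)-\Psi_n(a,\beta)=\rho c+O(\varepsilon_n|c|+\ell_n/n). \tag{16}
$$

Next, with $\delta=\Delta^\top\psi(x)$ and bounded $v$, Taylor expansion at the mode gives

$$
q(f_{\beta_0}+\delta+bv\mid x)-q(f_{\beta_0}+bv\mid x)=\tfrac12q_0''\,(\delta^2+2\delta bv)+O(|\Delta|^3+b^3).
$$

The term linear in $v$ integrates to zero against $\kappa(a,v)$. Using (13) to replace $a$ by $a_0$ in $\nu_n$, we obtain

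$$
\Psi_n(a,\beta)-\Psi_n(a,\beta_0)=-Q_n(\Delta)+O\big(\varepsilon_n(|\Delta|^2+b^2)\big). \tag{17}
$$

Let $c_\pm=\{Q_n(\Delta)\pm\varepsilon_n'(|\Delta|^2+b^2)\}/\rho$, where $\varepsilon_n'$ is negligible and large enough to absorb the errors in (16) and (17). The constraint in (2) is active at both $\beta$ and $\beta_0$. Therefore

$$
\Psi_n(\hat a_{\beta_0}+c_-,\beta)\le1,\qquad\Psi_n(\hat a_\beta-c_+,\beta_0)\le1 .
$$

Adding a constant does not affect the norm constraint in (2), so both functions are feasible. This gives $c_-\le T_n(\beta)-T_n(\beta_0)\le c_+$, which is (15).

**Step 2: the case $\lambda_h>0$.** Since $\sqrt n\,b^2=\lambda_w/\sqrt b$, the estimator minimizes $T_n(\beta)+(\lambda_h\sqrt b/\lambda_w)\mathcal R(\beta)$. Put $\Delta=\sqrt b\,u$, subtract the value at $\beta_0$, and multiply by $\rho/b$. By (15) and $|\nu_n|\le\ell_nb^2=o(b)$, the result is

$$
\tfrac12u^\top\Gamma u+\frac{\rho\lambda_h}{\lambda_w}\nabla\mathcal R(\beta_0)^\top u+o(1)\,(1+|u|^2),
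$$

uniformly in the ball. Its minimizers are therefore bounded and converge to the minimizer of the quadratic. This proves (a).

**Step 3: the case $\lambda_h=0$.** Put $\Delta=bu$ and $G_n(u)=\sqrt{nb}\,\nu_n(a_0,\beta_0+bu)$. By (15), $\hat u=(\hat\beta-\beta_0)/b$ minimizes

$$
\tfrac12u^\top\Gamma u-\frac{G_n(u)-G_n(0)}{\lambda_w}+o(1)\,(1+|u|^2). \tag{18}
$$

Here $G_n$ is the centered, $\sqrt n$-scaled empirical process of the functions

$$
\zeta_u(x,y)=b^{-1/2}\,\kappa\Big(a_0(x),\ \frac{y-f_{\beta_0}(x)}b-u^\top\psi(x)\Big).
$$

Let $1\le A\le1/b$. On $|u|\le A$, both $\zeta_u$ and its Lipschitz constant in $u$ are bounded by

$$
F=Cb^{-1/2}\,\mathbb 1\{|y-f_{\beta_0}(x)|\le CAb\},\qquad\mathbb EF^2\le CA .
$$

This class is thus covered by $(CA/\epsilon)^{\dim\beta}$ brackets of $L^2$-size $\epsilon\|F\|_2$. The expected supremum of an empirical process is at most a constant times its bracketing entropy integral up to $\|F\|_2$ (van der Vaart, 1998, Corollary 19.35). Hence

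$$
\mathbb E\sup_{|u|\le A}|G_n(u)|\le C\sqrt{A\log(2A)}\le CA . \tag{19}
$$

If $2^{j-1}<|\hat u|\le2^j$ with $j$ large, comparing (18) at $\hat u$ and at $0$ forces $\sup_{|u|\le2^j}|G_n|\ge4^j/C$. By (19), this has probability at most $C2^{-j}$. Summing over $j$ shows that $\hat u=O_p(1)$.

For fixed $A$, we apply the central limit theorem for classes that change with $n$ (van der Vaart, 1998, Theorem 19.28). It gives weak convergence to a Gaussian process under four conditions:

- The maps $u\mapsto\zeta_u$ are equicontinuous in $L^2$. This follows from the Lipschitz bound.
- The bracketing integrals vanish uniformly near zero. This follows from the bracket count.
- The envelopes are bounded in $L^2$ and satisfy Lindeberg's condition. This holds because $\mathbb EF^2\le CA$ and $F\le Cb^{-1/2}=o(\sqrt n)$.
- The covariances converge. The substitution $y=f_{\beta_0}(x)+bv$ and the bound $\mathbb E\zeta_u=O(\sqrt b)$ give the limit (5).

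Thus $G_n$ converges weakly to $G$, uniformly on compact sets.

The bound (19) passes to $G$. Markov's inequality and Borel–Cantelli along $A=2^j$ then give $G(u)=o(|u|^2)$ almost surely, so the limiting criterion attains its minimum.

For $u\ne u'$, we have $(u-u')^\top\psi\ne0$ on a set of positive measure, and distinct translates of $\kappa(a_0,\cdot)$ differ. Hence $\operatorname{Var}(G(u)-G(u'))>0$. A continuous Gaussian process on a $\sigma$-compact metric space with this property almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). The minimizer is nonzero with positive probability, because $G(u)-G(0)$ is a nondegenerate Gaussian variable for $u\neq 0$.

Finally, tight approximate minimizers converge in law when the criteria converge weakly on compact sets to a continuous process with a unique minimizer (van der Vaart and Wellner, 1996, Theorem 3.2.2). Applying this to (18) proves (b). ∎
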